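# On the Depth of Classifiers with Low-Degree Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decision trees whose tests are arbitrary real polynomials of degree at most $h$. We show that such a tree needs depth $4n^2/h^2$ to detect an orthogonal pair between two sets of $n$ real vectors, provided that the vectors have dimension at least $3h+1$. Quadratic bounds follow for diameter and bichromatic closest pair in dimension $6h+3$. More generally, for $2\le r\le h$ we give explicit point sets in dimension $O(rnh^2)$ that are classified by $n^r$ tests of degree $r$, but require depth $(rn/h)^r$ at degree $h$. This is exponential in a power of the dimension for suitable growing $r$ and $h$. The bounds exceed what counting components or Betti numbers can give, and they hold up to a constant factor for randomized trees. The hard inputs have very long coordinates. We show that this is necessary, and for fixed $h\ge 2r$ we determine the optimum depth on $L$-bit inputs, $L\ge n^{9h}$, up to a constant factor.

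**Key words.** algebraic decision tree, lower bound, orthogonal vectors, Hopcroft's problem, point location

**AMS subject classifications.** 68Q17, 68U05, 62H30

## 1. Introduction

A *classifier* for a white set $W$ and a black set $B$ in $\mathbb R^d$ is a decision tree in which no leaf is reached by points of both colors. Grigni, Mirelli, and Papadimitriou [8] showed that the optimum size and the optimum depth of a classifier with linear tests are hard to approximate. They also considered the practice of supplying monomials as extra variables. A linear tree over all monomials of degree at most $h$ is an *algebraic decision tree of degree $h$*. We ask how shallow such a classifier can be made when there is no limit on the time spent designing it.

For linear classifiers the answer is favorable. Meiser's point location algorithm [17] turns any tree with $s$ nodes into one of depth $d^{O(1)}\log s$. If a small probability of error is allowed, Hopkins, Kane, Lovett, and Mahajan [13] achieve depth $O(d\log^2 d\,\log s)$. For $s$ polynomials of degree $r$, Grigoriev [9] finds all their signs with $O(d\log(rs))$ tests, but his tests are products of degree up to $rs$.

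The standard lower bounds do not rule out the same depth at bounded degree. The methods of Steele and Yao [18], Ben-Or [1], and Yao [20] take the logarithm of a number of components or of a sum of Betti numbers. For a set defined by $s$ polynomials of degree $r$, they cannot give more than $O(d\log(rs))$. Larger bounds are known when the tests or the algorithms have a special form [4, 5, 6]. Such bounds can be fragile. For example, 3SUM needs quadratically many linear tests on three variables [5], but only $O(n\log^2 n)$ linear tests on six [14].

In this paper we prove that small classifiers with polynomial tests can require depth proportional to their size, even when the degree of the tests is raised by any constant factor. We place no restriction on the coefficients of a test or on the number of its variables. The simplest example is the real orthogonal vectors problem, also known as Hopcroft's problem.

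**THEOREM 1.1.** *Let $h\ge2$ and $k\ge 3h+1$. Any tree of degree $h$ that decides, given $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb R^k$, whether $\langle a_i,b_j\rangle=0$ for some $i,j$, has depth at least $4n^2/h^2$.*

Thus, if $k$ tends to infinity with $n$, however slowly, then testing every pair is optimal up to a constant factor at every fixed degree. The counting methods give at most $O(nk\log n)$ here. We know of no earlier bound beyond $O(d\log d)$, valid for all trees of bounded degree, for a problem defined by polynomially many polynomials of bounded degree.

The general result replaces inner products by matrix products. An input consists of $r$ *layers* of $n$ matrices each. These are $1\times k$ in the first layer, $k\times1$ in the last, and $k\times k$ in between. The dimension is therefore $d=n(2k+(r-2)k^2)$. For $\tau=(i_1,\dots,i_r)\in[n]^r$, put
$$F_\tau(X)=X_{1,i_1}X_{2,i_2}\cdots X_{r,i_r}.$$
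An input is *white* if every $F_\tau$ is positive. It is *black* if every $F_\tau$ is nonnegative and at least one is zero. Let $W_L$ and $B_L$ be the white and black inputs with integer entries of absolute value at most $2^L$. These sets have a classifier of degree $r$ with $n^r$ internal nodes.

**THEOREM 1.2.** *Let $h\ge r\ge2$ and $k\ge3h+1$, and let $L$ be sufficiently large in terms of $n$ and $h$. Every classifier of degree $h$ for $W_L$ and $B_L$ has depth at least $(rn/h)^r$. A randomized classifier with error probability at most $1/3$ needs at least a quarter of this depth.*

Take $k=3h+1$. For fixed $r$ and $h$ the bound is $\Omega(d^r)$. In the other direction, one can find the signs of any $d^{O(1)}$ polynomials of degree $r$ by treating all $O(d^r)$ monomials as variables and applying [13]. So this linearization is optimal in the worst case, up to logarithmic factors, among randomized trees of bounded degree.

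For $n=\lceil 2h/r\rceil$ the bound is at least $2^r$, while $d\le48h^3$. Hence the depth is $2^{\Omega(d^{1/3})}$ when $h$ is any fixed multiple of $r$, and $2^{d^{\Omega(1)}}$ when $h$ is any fixed power of $r$. Grigoriev's trees for the same sets have polynomial depth.

The bound also transfers to distance problems.

**COROLLARY 1.3.** *In dimension at least $6h+3$, a tree of degree $h$ needs depth $n^2/h^2$ to decide whether $2n$ real points have Euclidean diameter greater than $1$. It needs the same depth to decide whether $n$ red and $n$ blue points contain a red–blue pair at distance less than $1$.*

The proof has two parts, which we describe for $r=2$. First, we multiply the vectors by unrelated large numbers. This preserves the answer, and it makes each test depend in effect on only $h$ vectors. Second, we place the $a_i$ near a random subspace and the $b_j$ near a subspace orthogonal to it. Tiny changes to $a_i$ and $b_j$ in a spare direction can then cancel $\langle a_i,b_j\rangle$ without affecting any other inner product. To a test that does not involve both vectors, this change looks like a tiny change of coordinates.

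Adversaries that collapse one nearly degenerate tuple appear in the work of Erickson and Seidel [6] and Erickson [5]. Dominant monomials at widely separated scales were used for algebraic trees in [10, 11]. Our change of coordinates is an elementary case of Witt's extension theorem, combined with classical polarization.

Some relation between degree and dimension is necessary in Theorem 1.1. For fixed $k$ there are subquadratic algorithms whose tests have degree depending on $k$ [3]. Our bounds also do not apply to algebraic *computation* trees, which can reach high degree in few steps; see Koiran [15] for point location in that model.

Finally, Section 3 examines the length of the coordinates. For fixed $h\ge2r$, $k=3h+1$, and $L\ge n^{9h}$, we show that the optimum depth is $\Theta(\min\{n^r,n\log L\})$.

## 2. Definitions and proofs

Each internal node of a *tree of degree $h$* holds a nonzero real polynomial of degree at most $h$. It has three branches, one for each sign. Trees with two-way inequality tests are a special case. A *randomized classifier* of depth $T$ is a distribution on trees of depth at most $T$ with colored leaves; its error probability is the maximum over the points of $W\cup B$. Logarithms are to base two.

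Padding the matrices with zeros, we may assume that $k=3h+1$. In this section all unspecified constants depend only on $h$. Since $r\le h$, this includes any dependence on $r$.

We call the $rn$ input matrices *items*, and regard a tuple $\tau$ as a set of $r$ items. A *multidegree* $\mu$ assigns a nonnegative integer $\mu_v$ to each item $v$, with $\sum_v\mu_v\le h$. There are at most
$$S=(rn+1)^h$$
multidegrees. The support of $\mu$ has at most $h$ items. By the inequality of arithmetic and geometric means, it contains at most $(h/r)^r$ tuples.

Let $\mathcal P_\mu$ be the space of polynomials that are homogeneous of degree $\mu_v$ in the entries of each item $v$. Every test has a unique decomposition $P=\sum_\mu P_\mu$ with $P_\mu\in\mathcal P_\mu$.

A *piece* is a column vector times a row vector. In the first layer it is just a row vector, and in the last just a column vector. A *$\mu$-sum* is a list of items in which each item $v$ is written as a sum of $\mu_v$ pieces. It has at most $h$ pieces in all. We use the following fact for matrices of any size.

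*Polarization.* A polynomial of multidegree $\mu$ that vanishes on all $\mu$-sums is zero. To see this, multiply each piece by its own scalar variable and take the coefficient of the product of these variables. Up to a positive factor, this is the multilinear form associated with the polynomial, evaluated on the pieces. Pieces span the space of matrices, so this form is zero, and hence so is the polynomial.

We now construct the inputs. Define two $(2h+1)\times k$ matrices
$$
O_\epsilon=\begin{pmatrix}I_h&0&0\\0&0&\epsilon I_{h+1}\end{pmatrix},
\qquad
J_\epsilon=\begin{pmatrix}0&I_h&0\\0&0&\epsilon I_{h+1}\end{pmatrix}.
$$
The three column blocks have sizes $h$, $h$, and $h+1$. We have $O_\epsilon J_\epsilon^{\mathsf T}=\epsilon^2\Pi$, where $\Pi$ is the projection onto the last $h+1$ of the $2h+1$ coordinates.

Let $Y$ be a list of items shaped like an input, but with $2h+1$ in place of $k$. Let $g=(g_1,\dots,g_{r-1})$ be a list of $k\times k$ matrices. Define the input $X=\Phi_\epsilon(g,Y)$ by
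$$
X_{c,i}=\operatorname{adj}(g_{c-1})\,J_\epsilon^{\mathsf T}\;Y_{c,i}\;O_\epsilon\, g_c .
$$
Here $\operatorname{adj}$ denotes the adjugate. The first two factors are omitted when $c=1$, and the last two when $c=r$. The map is polynomial, and each item of $X$ is linear in the corresponding item of $Y$. Moreover,
$$
F_\tau(X)=\epsilon^{2(r-1)}\Big(\prod_c\det g_c\Big)G_\tau(Y),
\qquad
G_\tau(Y)=Y_{1,i_1}\Pi\, Y_{2,i_2}\Pi\cdots\Pi\, Y_{r,i_r}. \tag{2.1}
$$

Our first lemma says that these inputs satisfy no equation of low degree.

**LEMMA 2.1.** *If $\epsilon\ne0$ and $P\in\mathcal P_\mu$ is nonzero, then $P\circ\Phi_\epsilon$ is nonzero.*

*Proof.* By polarization, it suffices to show that every $\mu$-sum $X$ lies in the image of $\Phi_\epsilon$. Fix $c<r$. Let $u_s$ be the row factors of the pieces in layer $c$, and let $v_t$ be the column factors in layer $c+1$. There are at most $h$ of each.

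Choose the last $h+1$ rows of $g_c$ to be independent, with span containing every $u_s$. The row vectors that annihilate every $v_t$ form a space of dimension at least $2h+1$. We can therefore choose the first $h$ rows in that space so that all $2h+1$ chosen rows are independent. Complete $g_c$ to an invertible matrix.

Each $u_s$ now lies in the row space of $O_\epsilon g_c$. The first block of $g_cv_t$ is zero, so each $v_t$ lies in the column space of $\operatorname{adj}(g_c)J_\epsilon^{\mathsf T}$. Doing this for every $c$ gives a preimage of each piece under the same $g$, and we add these preimages. □

We next let $\epsilon$ tend to zero. A *family* of multidegree $\mu$ is a polynomial $R(g,Y,\epsilon)$ that, for each fixed $\epsilon\ne0$, equals $P_\epsilon\circ\Phi_\epsilon$ for some $P_\epsilon\in\mathcal P_\mu$. Its *limit* is $Q(g,Y)=R(g,Y,0)$. The limits form a vector space, and each has multidegree $\mu$ in $Y$. We allow $P_\epsilon$ to vary because a tree may use $\epsilon$ in its coefficients.

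When $Y$ is a $\mu$-sum, write the row factor of a piece $s$ as $(\alpha_s,\xi_s)$ and its column factor as $(\beta_s,\eta_s)^{\mathsf T}$, whenever these factors are present. Here $\alpha_s,\beta_s\in\mathbb R^h$ and $\xi_s,\eta_s\in\mathbb R^{h+1}$.

**LEMMA 2.2.** *Let $Y$ and $Y'$ be $\mu$-sums with the same vectors $\alpha_s$ and $\beta_s$. Suppose that $\langle\xi_s,\eta_t\rangle=\langle\xi'_s,\eta'_t\rangle$ whenever piece $t$ is in the layer following that of piece $s$. Then $Q(g,Y)=Q(g,Y')$ for every $g$ and every limit $Q$ of multidegree $\mu$.*

*Proof.* There are at most $h$ pieces. By continuity, we may assume that the $\alpha_s$ are independent and that the $\beta_s$ are independent.

Fix $c<r$. Let $U$ have rows $(\alpha_s,0,\epsilon\xi_s)$, for the pieces $s$ in layer $c$. Let $V$ have columns $(0,\beta_t,\epsilon\eta_t)^{\mathsf T}$, for the pieces $t$ in layer $c+1$. Either matrix may be empty. Define $U'$ and $V'$ in the same way from $Y'$. The hypothesis gives $UV=U'V'$.

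By independence, there are matrices $U^+$ and $V^+$, not depending on $\epsilon$, with $UU^+=I$ and $V^+V'=I$. Put
$$
H=U^+(U'-U)+(I-U^+U)(V-V')V^+ .
$$
Then $H=O(\epsilon)$ and $UH=U'-U$. Since $(U'-U)V'=U(V-V')$, we also have $HV'=V-V'$. Thus $\gamma_c=I+H$ tends to the identity as $\epsilon\to0$, and for small $\epsilon$ it satisfies
$$U\gamma_c=U',\qquad \gamma_c^{-1}V=V'.$$

Let $\gamma g$ denote the list of products $\gamma_cg_c$. We have $\operatorname{adj}(\gamma_cg_c)=\det(\gamma_c)\operatorname{adj}(g_c)\gamma_c^{-1}$. It follows that $\Phi_\epsilon(\gamma g,Y)$ is obtained from $\Phi_\epsilon(g,Y')$ by multiplying the items of each layer $c+1$ by $\det\gamma_c$. By homogeneity, a family $R$ with limit $Q$ satisfies
$$R(\gamma g,Y,\epsilon)=(1+O(\epsilon))\,R(g,Y',\epsilon).$$
Now let $\epsilon\to0$. □

Call $Y$ *plain* if it does not use the last coordinate. That is, the last column of each item in layers $1,\dots,r-1$ is zero, and so is the last row of each item in layers $2,\dots,r$. A *spike on $\tau$* is a list $E$ whose only nonzero entries are among the bottom right entries of the items of $\tau$. Denote these entries by $\sigma_1,\dots,\sigma_r$. For plain $Y$,
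$$
G_{\tau'}(Y+E)=
\begin{cases}
G_\tau(Y)+\sigma_1\cdots\sigma_r,&\tau'=\tau,\\
G_{\tau'}(Y),&\tau'\ne\tau .
\end{cases} \tag{2.2}
$$
Indeed, a nonzero term of the matrix product that uses the last coordinate once must use it throughout.

**LEMMA 2.3.** *Let $Q$ be a limit of multidegree $\mu$.*

(a) *If $Q\ne0$, then $Q(g,Y)\ne0$ for some $g$ and some plain $Y$.*

(b) *If $Y$ is plain, $E$ is a spike on $\tau$, and $\tau\not\subseteq\operatorname{supp}\mu$, then $Q(g,Y+E)=Q(g,Y)$.*

*Proof.* (a) By polarization, $Q(g,Y)\ne0$ for some $g$ and some $\mu$-sum $Y$. In each layer, replace the vectors $\xi_s$ by distinct unit vectors among the first $h$. In the following layer, replace each $\eta_t$ by the vector that has $\langle\xi_s,\eta_t\rangle$ in the position assigned to $s$, and zeros elsewhere. The result is plain. By Lemma 2.2, the value of $Q$ is unchanged.

(b) Take nonzero numbers $\lambda_1,\dots,\lambda_{r-1}$. For each $c$, multiply the last columns in layer $c$ by $\lambda_c$ and the last rows in layer $c+1$ by $1/\lambda_c$. By Lemma 2.2 this operation preserves $Q$ on $\mu$-sums. By polarization it preserves $Q$ everywhere. It fixes every plain $Y$, and it multiplies $\sigma_c$ by $\lambda_c/\lambda_{c-1}$, where $\lambda_0=\lambda_r=1$.

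Suppose that the item of $\tau$ in layer $c_0$ lies outside $\operatorname{supp}\mu$. Then $Q$ does not depend on it, so we may set $\sigma_{c_0}=0$. Choose $\lambda_c=\lambda^c$ for $c<c_0$ and $\lambda_c=\lambda^{c-r}$ for $c\ge c_0$. Every remaining $\sigma_c$ is multiplied by $\lambda$. Hence $Q(g,Y+E)=Q(g,Y+\lambda E)$ for all $\lambda\ne0$, and we let $\lambda\to0$. □

We need a version of this lemma for fixed $\epsilon$, uniform in the coefficients of the test. Let $K$ be the box of pairs $(g,Y)$ such that

- every entry of every $g_c-I$ lies in $[0,1/(2k)]$, and
- $Y$ is plain, with all its remaining entries in $[1,2]$.

On $K$ we have $\det g_c>0$, because $g_c-I$ has operator norm at most $1/2$. We also have $0<G_\tau(Y)\le2^rh^{r-1}$. Let $Y^\tau$ be $Y$ plus the spike on $\tau$ with
$$\sigma_1=-G_\tau(Y),\qquad \sigma_2=\dots=\sigma_r=1.$$
By (2.1) and (2.2), for $\epsilon>0$ the input $\Phi_\epsilon(g,Y)$ is white and every $\Phi_\epsilon(g,Y^\tau)$ is black.

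For $P\in\mathcal P_\mu$, put $\|P\|=\max_K|P\circ\Phi_\epsilon|$. This depends on $\epsilon$.

**LEMMA 2.4.** *There is a constant $C$ with the following property. Let $0<\epsilon\le1/C$, and let $P\in\mathcal P_\mu$ be nonzero. Then $\|P\|>0$, and for all $(g,Y)\in K$ and all $\tau$,*
$$
\big|P(\Phi_\epsilon(g,Y^\tau))-P(\Phi_\epsilon(g,Y))\big|\le
\begin{cases}
C\,\|P\|,&\tau\subseteq\operatorname{supp}\mu,\\
C\epsilon\,\|P\|,&\tau\not\subseteq\operatorname{supp}\mu .
\end{cases}
$$

*Proof.* Composing a basis of $\mathcal P_\mu$ with $\Phi_\epsilon$ gives families $R_1,\dots,R_m$. By Lemma 2.1 they are independent for each $\epsilon\ne0$. Regard them as coefficient vectors depending on $\epsilon$. Their exterior product is then a nonzero polynomial in $\epsilon$.

Suppose that their limits satisfy a linear relation with coefficients $t_j$, where $t_1\ne0$, say. Replace $R_1$ by $\epsilon^{-1}\sum_jt_jR_j$. This is again a family, and the span at each $\epsilon\ne0$ is unchanged. The order of vanishing of the exterior product at zero drops by one. So after finitely many steps the limits $Q_1,\dots,Q_m$ are independent. By Lemma 2.3(a), their restrictions to $K$ are independent too.

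Write $P\circ\Phi_\epsilon=\sum_ja_jR_j(\cdot,\cdot,\epsilon)$, where $a\ne0$, and put $Q=\sum_ja_jQ_j$. There is a constant $C_1$ such that $\max_K|Q|\ge|a|/C_1$, and such that
$$|Q|\le C_1|a|,\qquad |P\circ\Phi_\epsilon-Q|\le C_1\epsilon|a|$$
at all the points $(g,Y)$ and $(g,Y^\tau)$. This constant does not depend on $n$: the entries of these points are bounded, the families involve at most $h$ items, and there are only boundedly many $\mu$ up to renaming items within layers.

For $\epsilon\le1/(2C_1^2)$ we obtain $\|P\|\ge|a|/(2C_1)$. The first bound follows at once. The second follows because $Q(g,Y^\tau)=Q(g,Y)$ in that case, by Lemma 2.3(b). □

We now rescale the items, so that each test is dominated by few multidegrees. Theorems 1.1 and 1.2 use the next lemma only with $q=1$. Larger values are needed in Section 3.

**LEMMA 2.5.** *Let $T,q\ge1$ be integers and let $0<\delta<1$. There is an integer $e=O(T+n+\log(1/\delta))$ with the following property. For every integer*
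$$\Lambda\ge TS^2(2e+1)\,(3^T/\delta)^{1/q}, \tag{2.3}$$
*there is a random pair $(x,x')\in W_L\times B_L$, with $L=\Lambda+O(e)$, such that every tree of degree $h$ and depth at most $T$ sends $x$ and $x'$ to different leaves with probability at most*
$$T\Big(\frac h{rn}\Big)^r+\frac{2h(q-1)}n+2\delta .$$

*Proof.* Put $\epsilon=2^{-e}$, where $e$ is chosen below, and put $w_0=(k+r+2)e$. Make the following independent choices.

1. Choose $z$ uniformly in $K$. Round its entries down to multiples of $\epsilon$, obtaining $(g,Y)\in K$.
2. For each item $v$, choose $w_v$ uniformly in $\{w_0,\dots,w_0+\Lambda-1\}$.
3. Choose $\tau$ uniformly in $[n]^r$.

Obtain $x$ from $\Phi_\epsilon(g,Y)$, and $x'$ from $\Phi_\epsilon(g,Y^\tau)$, by multiplying each item $v$ by $2^{w_v}$. This preserves their colors. Before the multiplication, their entries are bounded and are multiples of $\epsilon^{k+r+2}$. Afterwards they are integers of the claimed size.

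Fix a tree. It has at most $3^T$ leaves and fewer than $3^T$ internal nodes. For a test $P=\sum_\mu P_\mu$, put
$$A=\max_\mu 2^{\mu\cdot w}\|P_\mu\|>0.$$
Call $\mu$ *dominant* for this test if $2^{\mu\cdot w}\|P_\mu\|\ge\epsilon A$. We exclude two unlikely events.

*Small values.* Fix a test and fix $w$. Let
$$R=\sum_\mu2^{\mu\cdot w}\,P_\mu\circ\Phi_\epsilon,$$
restricted to plain $Y$. Thus $P(x)=R(g,Y)$. The polynomial $R$ has $M=O(n)$ variables and degree at most $D=h(k+1)$. Let $K'\supset K$ be the box obtained by replacing $[1,2]$ with $[0,2]$. Its volume is at most $2^M$ times that of $K$.

After enlarging the constant $C$ of Lemma 2.4, we have
$$\max_{K'}|R|\ge A/C,\qquad |R(z)-R(g,Y)|\le CS\epsilon A. \tag{2.4}$$
For the first inequality, take a $\mu$ attaining $A$ and a point of $K$ attaining $\|P_\mu\|$. Set the items outside $\operatorname{supp}\mu$ to zero, and multiply each other item $v$ by a variable $t_v\in[0,1]$. Then $R$ becomes a polynomial of degree at most $h$ in at most $h$ variables, with a coefficient $\pm A$. Its maximum absolute value on the unit cube is therefore at least $A/C$.

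For the second inequality, note that each $P_\mu\circ\Phi_\epsilon$ has bounded degree and involves boundedly many variables. Its gradient on $K$ is therefore $O(\|P_\mu\|)$.

We use the inequality of Brudnyi and Ganzburg [2]. It says that if $\Omega$ is a subset of positive measure of a convex body $K'\subset\mathbb R^M$, and $R$ has degree at most $D$, then
$$\max_{K'}|R|\le\Big(\frac{4M\operatorname{vol}K'}{\operatorname{vol}\Omega}\Big)^D\sup_\Omega|R|.$$
Together with (2.4), this gives
$$\Pr_z\big[\,|R(z)|\le2CS\epsilon A\,\big]\le 2^M\cdot4M\,(2C^2S\epsilon)^{1/D}.$$
Choose $e=O(T+n+\log(1/\delta))$ so that this is at most $3^{-T}\delta$ and $\epsilon\le1/C$. The choice does not depend on the tree. Except with probability $\delta$, every test in the tree now satisfies
$$|P(x)|>CS\epsilon A. \tag{2.5}$$

Suppose that (2.5) holds, and that $\tau$ is not contained in the support of any dominant $\mu$. By Lemma 2.4, each multidegree, dominant or not, contributes at most $C\epsilon A$ to $|P(x')-P(x)|$. Hence $P(x)$ and $P(x')$ have the same sign.

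*Ties.* Two multidegrees $\mu\ne\nu$ with nonzero components in a test are *tied* if
$$\big|(\mu-\nu)\cdot w+\log(\|P_\mu\|/\|P_\nu\|)\big|\le e .$$
We call $\mu-\nu$ the vector of the tie. Any two dominant multidegrees are tied.

A prescribed list of $q$ ties with linearly independent vectors occurs with probability at most $((2e+1)/\Lambda)^q$. Indeed, choose $q$ coordinates on which the vectors are independent, and fix the other coordinates of $w$. Each of the $q$ integers $(\mu-\nu)\cdot w$ has at most $2e+1$ admissible values, and these values determine the chosen coordinates.

There are at most $TS^2$ possible ties on a path from the root to a leaf. By (2.3) and a union bound, except with probability $\delta$, no path has $q$ ties with independent vectors.

*Conclusion.* Suppose that neither exceptional event occurs. Both events are independent of $\tau$, and so is the path of $x$. Let $Z$ be the union of the supports of the tie vectors on this path. These vectors are spanned by at most $q-1$ of them, so $|Z|\le2h(q-1)$. The tuple $\tau$ meets $Z$ with probability at most $|Z|/n$.

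At each test on the path, all dominant multidegrees agree outside $Z$. So at most $(h/r)^r$ tuples avoid $Z$ and lie in the support of a dominant multidegree. If $\tau$ avoids $Z$ and is none of these at most $T(h/r)^r$ tuples, then $x'$ follows the whole path of $x$. Adding the probabilities proves the lemma. □

*Proof of Theorems 1.1 and 1.2.* A classifier always sends $x$ and $x'$ to different leaves, and it has depth at least one. Let $T$ be the largest integer below $(rn/h)^r$; we may assume $T\ge1$. With $q=1$ and $\delta$ small enough, the bound of Lemma 2.5 is less than one. So for large $L$ there is no classifier of depth at most $T$.

A randomized classifier is correct on both $x$ and $x'$ with probability at least $1/3$, and in that case it separates them. If $T<\frac14(rn/h)^r$, then taking $q=1$ and $\delta=1/24$ makes the bound of Lemma 2.5 less than $1/3$. This proves Theorem 1.2.

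For $r=2$ the $F_\tau$ are the inner products. A tree that detects an orthogonal pair is then a classifier for $W_L$ and $B_L$ for every $L$. This proves Theorem 1.1. □

*Proof of Corollary 1.3.* We use a polynomial version of the familiar reduction from inner products to distances; compare Williams [19]. Apply Theorem 1.2 with $r=2$, degree $2h$, and $k=6h+1$. For small $\rho>0$, map the vectors to the points
$$
p_i=\big(\rho a_i,\;1-\tfrac12\rho^2|a_i|^2,\;0\big),\qquad
p'_j=\big(\pm\rho b_j,\;0,\;1-\tfrac12\rho^2|b_j|^2\big)
$$
of $\mathbb R^{6h+3}$. Uniformly on the finite set $W_L\cup B_L$, distances within each group are $O(\rho)$, and
$$|p_i-p'_j|^2=2\mp2\rho^2\langle a_i,b_j\rangle+O(\rho^4).$$
The inner products are nonnegative integers. With the upper sign, the input is black exactly when the squared diameter exceeds $2-\rho^2$. With the lower sign, it is black exactly when some $|p_i-p'_j|^2$ is less than $2+\rho^2$.

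Rescale so that the threshold is one. The map is quadratic, so a tree of degree $h$ for either problem gives a classifier of degree $2h$. Its depth is at least $(2n/2h)^2$. □

## 3. Bounded precision

The inputs used for Theorem 1.2 have exponentially many bits. In this section we show that long coordinates are unavoidable. If the nonzero values of the polynomials lie in a bounded range, then doubling the degree suffices to make any classifier shallow. The depth depends only doubly logarithmically on the range.

The proof follows the halving method of Fredman [7] and Grigoriev [9], with sums of squares in place of Grigoriev's products. We use the standard fact that $m$ polynomials of degree at most $r$ in $d\ge2$ variables have at most $(50rm)^d$ sign vectors [16, Section 6.2].

**THEOREM 3.1.** *Let $s,d\ge2$ and $r,L\ge1$. Let $f_1,\dots,f_s$ be polynomials of degree at most $r$ on $\mathbb R^d$. Suppose that at each point of a set $\Omega$, each $f_i$ is either zero or satisfies $1\le|f_i|\le2^L$. Then a tree of degree $2r$ and depth $O(d\log(rsL))$ finds the signs of all the $f_i$ on $\Omega$. The implied constant is absolute.*

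*Proof.* Put $\eta=1/(1000s^2)$. Divide the possible values into *buckets*: the set $\{0\}$, the intervals $[(1+\eta)^j,(1+\eta)^{j+1})$ for $j\ge0$, and their negatives. The *type* of a point of $\Omega$ lists the buckets of $f_1,\dots,f_s$. It is determined by the signs of $O(sL/\eta)$ polynomials of degree at most $r$. Hence there are $(rsL)^{O(d)}$ types. Choose one representative point of each.

We maintain a set $\Sigma$ of types that contains the type of the input. It suffices to find a test after which we either know all the signs or can delete a tenth of $\Sigma$.

Suppose that for some $i$, no bucket of $f_i$ is shared by at least $4/5$ of $\Sigma$. Then some boundary between buckets has at least a tenth of $\Sigma$ on each side. We compare $f_i$ with this boundary.

Otherwise each $f_i$ has a *popular* bucket, shared by at least $4/5$ of $\Sigma$. Choose a number $c_i$ in it, and put
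$$
\phi_i=\begin{cases}(f_i/c_i-1)^2,&c_i\ne0,\\ f_i^2,&c_i=0,\end{cases}
\qquad \psi_j=\phi_1+\dots+\phi_j,\qquad\psi_0=0 .
$$
In the popular bucket $\phi_i\le\eta^2$. If $f_i$ and $c_i$ have different signs, then $\phi_i\ge1$. If $x$ and $y$ have the same type and $\phi_i(x)\le1$, then $|\phi_i(x)-\phi_i(y)|\le8\eta$. Consequently, for such $x$ and $y$,
$$\psi_j(x)\le1\quad\Longrightarrow\quad|\psi_j(x)-\psi_j(y)|\le8s\eta<\frac1{100s}. \tag{3.1}$$

Consider the thresholds $\theta=\ell/(40s)$ for $1\le\ell\le20s$. Call a type *clear* for $\theta$ if its representative satisfies $|\psi_j-\theta|>1/(100s)$ for all $1\le j\le s$. Each type fails to be clear for at most $s$ thresholds. We can therefore fix a $\theta$ for which at least $19/20$ of $\Sigma$ is clear. By (3.1), all points of a clear type give the same answer to each test $\psi_j<\theta$.

Let $p_j$ be the fraction of $\Sigma$ consisting of clear types with $\psi_j<\theta$. Then $p_0\ge19/20$. If a clear type crosses the threshold between $j-1$ and $j$, its representative has $\phi_j>\eta^2$, and so lies outside the popular bucket of $f_j$. Thus $p_{j-1}-p_j\le1/5$.

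If $p_s\ge1/2$, we test whether $\psi_s<\theta$. A positive answer shows that every $f_i$ has the sign of $c_i$. A negative answer deletes half of $\Sigma$.

If $p_s<1/2$, take the first $j$ with $p_j<1/2$, and test whether $\psi_j<\theta$. A negative answer deletes a fraction $p_j\ge3/10$ of $\Sigma$. A positive answer deletes a fraction at least $19/20-p_j>9/20$. □

For the sets of Theorem 1.2, this dependence on $L$ is the right one.

**THEOREM 3.2.** *Fix $r\ge2$ and $h\ge2r$, and let $k=3h+1$. For large $n$ and all $L\ge n^{9h}$, the optimum depth of a classifier of degree $h$ for $W_L$ and $B_L$ is*
$$\Theta\big(\min\{n^r,\;n\log L\}\big).$$
*The same holds for randomized classifiers with error probability at most $1/3$. The lower bound needs only $h\ge r$.*

*Proof.* Testing each $F_\tau$ gives depth $n^r$. On $W_L\cup B_L$ the $F_\tau$ are integers of absolute value $2^{O(L)}$, and $d=O(n)$. So Theorem 3.1 gives depth $O(n\log L)$.

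For the lower bound, let $c>0$ be a small constant. Apply Lemma 2.5 with
$$
T=\big\lfloor c\min\{n^r,n\log L\}\big\rfloor,\qquad
q=1+\Big\lfloor\frac n{20h}\Big\rfloor,\qquad
\delta=\frac1{40},\qquad
\Lambda=\lfloor L/2\rfloor .
$$
Then $e=O(n^r)$ and $TS^2(2e+1)=O(n^{4h})$. Since $T/q\le20hc\log L$, we have $3^{T/q}\le\sqrt L$ when $c$ is small. As $L\ge n^{9h}$, condition (2.3) holds for large $n$. Also $\Lambda+O(e)\le L$, so the random pair lies in $W_L\times B_L$.

For small $c$, the probability that a tree of depth at most $T$ separates the pair is at most
$$\tfrac1{10}+\tfrac1{10}+\tfrac1{20}<\tfrac13 .$$
Hence there is no classifier of depth at most $T$, deterministic or randomized. □

In particular, for the orthogonal vectors problem the depth already exceeds $n\log n$ by an unbounded factor when the number of bits per coordinate is superpolynomial in $n$.
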